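# A SHORT PROOF OF THE ANALYTICITY OF TWO TYPES OF INFEASIBLE WEIGHTED CENTRAL PATHS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trnovská proved that two types of infeasible weighted central paths in semidefinite programming, defined by square roots and by Cholesky factors, are analytic functions of $\sqrt\mu$ up to and including $\mu=0$. The theorem assumes a strictly complementary solution and a weight in a certain cone around the identity. We give a short, self-contained proof that treats both types at once. It rests on the observation that the orthogonal projector onto the rescaled space of all linear constraints is a bounded rational function of $\sqrt\mu$, and therefore has no pole at zero.

*Mathematics Subject Classification.* 90C51, 90C22.

*Key words and phrases.* Semidefinite programming; weighted central path; strict complementarity; analyticity.

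## 1. Introduction

Let $C,A^1,\dots,A^m$ belong to the space $S^n$ of real symmetric $n\times n$ matrices, and let $b\in\mathbb R^m$. These data define the primal and dual semidefinite programs

$$\text{minimize } C\bullet X\quad\text{subject to}\quad A^i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0, \tag{1}$$

$$\text{maximize } b^Ty\quad\text{subject to}\quad \sum_{i=1}^m y_iA^i+S=C,\quad S\succeq0. \tag{2}$$

Fix $\Delta b\in\mathbb R^m$, $\Delta C\in S^n$ and a weight $W\succ0$. The infeasible weighted central path of type $j\in\{1,2\}$ consists of the solutions $(X(\mu),y(\mu),S(\mu))$, $\mu>0$, of

$$A^i\bullet X=b_i+\mu\,\Delta b_i\ \ (i=1,\dots,m),\qquad X\succ0, \tag{3}$$

$$\sum_{i=1}^m y_iA^i+S=C+\mu\,\Delta C,\qquad S\succ0, \tag{4}$$

$$\Phi_j(X,S)=\sqrt\mu\,W, \tag{5}$$

where

$$\Phi_1(X,S)=(X^{1/2}S^{1/2}+S^{1/2}X^{1/2})/2, \tag{6}$$

$$\Phi_2(X,S)=(L_X^TU_S+U_S^TL_X)/2. \tag{7}$$

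Here $X=L_XL_X^T$ and $S=U_SU_S^T$ are the lower and upper Cholesky factorizations. These paths go back to Monteiro and Zanjácomo [10]. The admissible weights form the convex cone

$$\mathcal M=\Big\{W\in S^n:\ \|W-\nu I\|_F<\frac{\nu}{3\sqrt2}\ \text{ for some }\nu>0\Big\}, \tag{8}$$

all of whose elements are positive definite.

Under strict complementarity, Halická [3] showed that the ordinary central path is analytic at $\mu=0$. Preiß and Stoer [11] and Lu and Monteiro [7] did the same for the weighted paths defined by $(XS+SX)/2$. Analyticity in $\sqrt\mu$ was obtained for $X^{1/2}SX^{1/2}$ in [6], for $L_X^TSL_X$ in [4], and for the maps (6), (7) by Trnovská [14]. Without strict complementarity, Puiseux series give analyticity in some root $\mu^{1/N}$ for the central path [1] and for feasible weighted paths defined by $(XS+SX)/2$ [8].

The only proof for (6), (7) known to us is that of [14]. It uses block-by-block asymptotic estimates of $X$, $S$ and their factors, for which it refers to [13]. It also uses a transformation of the feasibility equations, for which it refers to [4, 13]. It then builds a separate auxiliary system, with its own nonsingularity lemma, for each symmetrization.

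Our aim is a simpler proof of this theorem [14, Theorem 3.1]. We collect all linear conditions, including the symmetry or triangularity of the factors, in one subspace. After rescaling, the orthogonal projector onto this subspace is rational in $\sqrt\mu$ and bounded, hence analytic at zero. This replaces the transformation of the feasibility equations and lets one system serve for both paths. A single upper bound replaces the asymptotic estimates. Beyond linear algebra and elementary analysis, only the implicit function theorem is used.

Several ingredients are borrowed. The plan of rescaling and then applying the implicit function theorem is that of [3, 6, 7, 11, 14], and of Stoer and Wechs [12] for linear complementarity problems. The orthogonality argument in Proposition 2.1 is standard in those papers. Lemma 3.1 condenses the estimate of [10] that is adapted in [14, Lemma 3.5]. That bounded projectors cannot have poles is a familiar step in the perturbation theory of symmetric matrices [5, Chapter II, §6]; we have not seen it applied to central paths.

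### 1.1. Notation

We write $A\bullet B=\operatorname{tr}(A^TB)$ and $\operatorname{sym}A=(A+A^T)/2$. The norm $\|\cdot\|$ is always the Frobenius norm.

Let $\mathcal T$ be $S^n$ if $j=1$, and the space of upper triangular matrices if $j=2$. Let $\mathcal T_{++}$ be the open subset of $\mathcal T$ consisting of the matrices whose eigenvalues are all positive. Any $X,S\succ0$ have unique *factors* $P,Q\in\mathcal T_{++}$ with $X=P^TP$ and $S=QQ^T$. The factors depend continuously on $X,S$, and for both values of $j$,

$$\Phi_j(X,S)=\operatorname{sym}(PQ).$$

## 2. Preliminaries

### 2.1. Assumptions

Throughout we make the assumptions of [14].

**(A1)** $A^1,\dots,A^m$ are linearly independent.

**(A2)** For some $\mu=\mu_0>0$ and $W=W_0\in\mathcal M$, the system (3)–(5) has a solution $(X^0,y^0,S^0)$.

**(A3)** Some feasible triple $(X^*,y^*,S^*)$ for (1), (2) satisfies $X^*S^*=0$ and $X^*+S^*\succ0$.

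Under these assumptions the paths are known to be well defined [10, 13].

**Theorem 2.1.** *Assume (A1)–(A3) and let $W\in\mathcal M$. For each $\mu\in(0,\mu_0]$ the system (3)–(5) has exactly one solution, and this solution is continuous in $\mu$.*

For completeness, Section 3.4 derives this from Propositions 2.1 and 3.2, whose proofs do not use it.

In the displayed definition of the weight set in [14], the factor $\nu$ on the right of (8) is missing. It is present in Lemmas 3.5 and 3.7 of that paper, where the hypothesis is used. The following example confirms that (8) is the correct reading.

**Example 2.1.** Let $j=n=2$, $m=1$, and

$$P=\begin{pmatrix}1&-1\\0&2\end{pmatrix},\quad Q=\begin{pmatrix}7&8\\0&1\end{pmatrix},\quad R=PQ,\quad A^1=\begin{pmatrix}5&-2\\-2&-1\end{pmatrix}.$$

Take $b=4$, $C=RR^T$, $\Delta b=0$, $\Delta C=0$. Both programs are strictly feasible, so (A2) holds with $W_0=I$ and any $\mu_0$. Optimal $X^*,S^*$ are nonzero and complementary, which gives (A3) because $n=2$. The weight $W=\operatorname{sym}(R)/100\succ0$ satisfies $\|W-\nu I\|<1/(3\sqrt2)$ for small $\nu$. Yet for $\mu=10^4$, both $(I,0,RR^T)$ and $(P^TP,-3,QQ^T)$ solve (3)–(5). So without the factor $\nu$ the path need not be well defined.

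### 2.2. Asymptotic behavior

The next lemma contains what the two symmetrizations have in common.

**Lemma 2.1.**

(a) *If $A\in\mathcal T$ and $P\in\mathcal T_{++}$, then $AP$, $AP^{-1}$ and $P^{-1}A$ have only real eigenvalues.*

(b) *If $E\in\mathbb R^{n\times n}$ and $\operatorname{tr}(E^2)\ge0$, in particular if $E$ has only real eigenvalues, then $\sqrt2\,\|E\|\le\|E+E^T\|$.*

*Proof.* (a) For $j=2$ the products are triangular. For $j=1$ each is similar to one of the symmetric matrices $P^{1/2}AP^{1/2}$, $P^{-1/2}AP^{-1/2}$.

(b) We have $\|E+E^T\|^2=2\|E\|^2+2\operatorname{tr}(E^2)$. □

Put $\rho=\sqrt\mu$, $\rho_0=\sqrt{\mu_0}$ and $t=\rho^2/\mu_0$. Let $\mathcal L\subseteq S^n$ be the span of the $A^i$. By (A2) and (A3), the linear equations in (3), (4) hold for some $y$ if and only if

$$X\in\hat X+\mathcal L^\perp,\qquad S\in\hat S+\mathcal L,$$

where $\hat X=(1-t)X^*+tX^0$ and $\hat S=(1-t)S^*+tS^0$. By (A1), $y$ is then a fixed affine function of $(S,\mu)$, so we may leave it out. We work with quadruples $(P,Q,X,S)$ in the Euclidean space $\mathcal E=\mathbb R^{n\times n}\times\mathbb R^{n\times n}\times S^n\times S^n$, and with the subspace

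$$\mathcal V=\mathcal T\times\mathcal T\times\mathcal L^\perp\times\mathcal L .$$

Let $J$ be the orthogonal projector onto the range of $X^*$. By (A3), $I-J$ is the orthogonal projector onto the range of $S^*$. Set

$$\Lambda=J+\rho(I-J),\qquad \Gamma=\rho J+(I-J).$$

Then $\Lambda\Gamma=\rho I$, $\Lambda X^*=X^*$ and $\Gamma S^*=S^*$. For $\rho>0$ define an invertible linear map of $\mathcal E$ by

$$T_\rho(P,Q,X,S)=(\tilde P,\tilde Q,\tilde X,\tilde S):=(P\Lambda^{-1},\ \Gamma^{-1}Q,\ \Lambda^{-1}X\Lambda^{-1},\ \Gamma^{-1}S\Gamma^{-1}).$$

It satisfies

$$\tilde P\tilde Q=PQ/\rho,\qquad \tilde X\bullet\tilde S=(X\bullet S)/\rho^2. \tag{9}$$

Write $a(\rho)=T_\rho(0,0,\hat X,\hat S)=(0,0,X_a,S_a)$. Explicitly,

$$X_a=(1-t)X^*+\Gamma X^0\Gamma/\mu_0,\qquad S_a=(1-t)S^*+\Lambda S^0\Lambda/\mu_0. \tag{10}$$

Thus $a(\rho)$ is a polynomial in $\rho$.

Let $\rho\in(0,\rho_0]$ and $W\in\mathcal M$. If $X,S$ solve (3)–(5) and have factors $P,Q$, we call $z=T_\rho(P,Q,X,S)$ a *normalized solution* for $(\rho,W)$. The normalized solutions are exactly the points $z=T_\rho(P,Q,X,S)$ with $P,Q\in\mathcal T_{++}$ that satisfy

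$$G(z)=(0,0,W),\qquad z-a(\rho)\in T_\rho\mathcal V, \tag{11}$$

where $G:\mathcal E\to(S^n)^3$ is the polynomial map

$$G(P,Q,X,S)=\big(P^TP-X,\ QQ^T-S,\ \operatorname{sym}(PQ)\big).$$

**Proposition 2.1.** *There is a constant $c$, independent of $\rho$ and $W$, such that every normalized solution $(\tilde P,\tilde Q,\tilde X,\tilde S)$ satisfies*

$$\|\tilde P\tilde Q-\nu I\|\le\sqrt2\,\|W-\nu I\|\quad\text{for all }\nu\in\mathbb R, \tag{12}$$

$$\|\tilde P\|^2+\|\tilde Q\|^2=\operatorname{tr}\tilde X+\operatorname{tr}\tilde S\le c\,(1+\|W\|^2). \tag{13}$$

*In particular, the normalized solutions stay bounded when $W$ does.*

*Proof.* By (9) and Lemma 2.1(a), the matrix $\tilde P\tilde Q-\nu I$ has real eigenvalues. Its symmetric part is $W-\nu I$, so Lemma 2.1(b) gives (12). Taking $\nu=0$, we get $\tilde X\bullet\tilde S=\|\tilde P\tilde Q\|^2\le2\|W\|^2$.

By (9) and (11) we have $(\tilde X-X_a)\bullet(\tilde S-S_a)=0$. Hence

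$$\tilde X\bullet S_a+X_a\bullet\tilde S\le 2\|W\|^2+X_a\bullet S_a. \tag{14}$$

The matrices (10) are positive definite for $0<\rho\le\rho_0$. At $\rho=0$ they equal $X^*+(I-J)X^0(I-J)/\mu_0$ and $S^*+JS^0J/\mu_0$. These are also positive definite, each being a sum of two positive semidefinite matrices with complementary ranges. By compactness, on $[0,\rho_0]$ the product $X_a\bullet S_a$ is bounded and $X_a,S_a\succeq\varepsilon I$ for some $\varepsilon>0$. The left side of (14) is therefore at least $\varepsilon(\operatorname{tr}\tilde X+\operatorname{tr}\tilde S)$, and (13) follows. □

## 3. Analyticity of the paths at the boundary point

We now prove the main theorem of [14].

**Theorem 3.1.** *Let $j\in\{1,2\}$, assume (A1)–(A3), and let $W\in\mathcal M$. Then the map $\rho\mapsto(X(\rho^2),y(\rho^2),S(\rho^2))$ extends from $(0,\rho_0]$ to a real analytic function on an open interval containing $[0,\rho_0]$.*

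Any $\mu$ for which (3)–(5) is solvable can serve as $\mu_0$ in (A2). The theorem therefore gives analyticity in $\sqrt\mu$ at $\mu=0$ and at every $\mu>0$ where the path exists.

### 3.1. Feasibility conditions

For $\rho>0$, let $\Pi(\rho)$ be the orthogonal projector of $\mathcal E$ onto $T_\rho\mathcal V$.

**Proposition 3.1.** *The function $\Pi$ extends analytically to a neighborhood of $[0,\infty)$.*

*Proof.* Use orthonormal coordinates in $\mathcal E$. Let the columns of $B=B(\rho)$ be the images under $T_\rho$ of a fixed basis of $\mathcal V$. The entries of $B$ are rational functions of $\rho$, and hence so are those of $\Pi=B(B^TB)^{-1}B^T$. The entries of an orthogonal projector lie in $[-1,1]$, and a rational function that is bounded on $(0,\infty)$ has no pole in $[0,\infty)$. □

For fixed $W$, the system (11) can now be written as

$$H(z,\rho):=\Big(G(z)-(0,0,W),\ \ (\mathrm{id}-\Pi(\rho))\big(z-a(\rho)\big)\Big)=0,$$

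and $H$ is analytic on a neighborhood of $\mathcal E\times[0,\rho_0]$.

### 3.2. Nonsingularity of the Fréchet derivative

**Lemma 3.1** (cf. [10] and [14, Lemma 3.5]). *Let $M,E,F\in\mathbb R^{n\times n}$ satisfy $\|M-\nu I\|<\nu/3$, $\operatorname{tr}(E^2)\ge0$ and $\operatorname{tr}(F^2)\ge0$. Put $Y=(E+E^T)M$ and $Z=M(F+F^T)$. If*

$$\operatorname{sym}(EM+MF)=0\quad\text{and}\quad Y\bullet Z=0,$$

*then $E=F=0$.*

*Proof.* Put $K=M-\nu I$ and $\kappa=\|K\|$. Since $EM+MF=-M^TE^T-F^TM^T$, we have

$$Y+Z=(E^TK-K^TE^T)+(KF^T-F^TK^T).$$

The singular values of $M$ are at least $\nu-\kappa$. Using Lemma 2.1(b), then $Y\bullet Z=0$, and then the last identity, we obtain

$$(\nu-\kappa)(\|E\|+\|F\|)\le\frac{\|Y\|+\|Z\|}{\sqrt2}\le\|Y+Z\|\le2\kappa(\|E\|+\|F\|).$$

As $3\kappa<\nu$, this forces $E=F=0$. □

The hypotheses on $E$ and $F$ are closed conditions, and the rescaling does not affect them. This lets us apply the lemma at $\rho=0$ without computing $\Pi(0)$.

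**Proposition 3.2.** *Let $W\in\mathcal M$, and let $z_k$ be normalized solutions for $(\rho_k,W)$ with $(z_k,\rho_k)\to(\bar z,\bar\rho)$, where $\bar\rho\in[0,\rho_0]$. If $DG(\bar z)h=0$ and $\Pi(\bar\rho)h=h$, then $h=0$. In other words, $D_zH(\bar z,\bar\rho)$ is injective.*

*Proof.* Write $\bar z=(\bar P,\bar Q,\bar X,\bar S)$ and $h=(\Delta P,\Delta Q,\Delta X,\Delta S)$. Choose $\nu$ as in (8). By (12), the matrix $M=\bar P\bar Q$ satisfies

$$\|M-\nu I\|\le\sqrt2\,\|W-\nu I\|<\nu/3.$$

So $M$, $\bar P$ and $\bar Q$ are invertible. Put $E=\Delta P\,\bar P^{-1}$ and $F=\bar Q^{-1}\Delta Q$.

Write $z_k=T_{\rho_k}(P_k,Q_k,X_k,S_k)$ and $\Pi(\rho_k)h=T_{\rho_k}(P_k',Q_k',X_k',S_k')$, where $P_k,Q_k\in\mathcal T_{++}$ and $(P_k',Q_k',X_k',S_k')\in\mathcal V$. By Proposition 3.1, $\Pi(\rho_k)h\to h$. The scaling matrices cancel in the quotients, so together with (9) this gives

$$E=\lim_k P_k'P_k^{-1},\qquad F=\lim_k Q_k^{-1}Q_k',\qquad \Delta X\bullet\Delta S=\lim_k\rho_k^{-2}\,X_k'\bullet S_k'=0.$$

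By Lemma 2.1(a) and continuity, $\operatorname{tr}(E^2)\ge0$ and $\operatorname{tr}(F^2)\ge0$.

The equation $DG(\bar z)h=0$ reads

$$\Delta X=\bar P^T(E+E^T)\bar P,\qquad \Delta S=\bar Q(F+F^T)\bar Q^T,\qquad \operatorname{sym}(EM+MF)=0.$$

The first two equations give $\big((E+E^T)M\big)\bullet\big(M(F+F^T)\big)=\Delta X\bullet\Delta S=0$. Lemma 3.1 now yields $E=F=0$, and hence $h=0$. □

### 3.3. Analyticity of the weighted paths in $\sqrt\mu$

*Proof of Theorem 3.1.* For $\rho\in(0,\rho_0]$ let $z(\rho)$ be the normalized solution. It is continuous in $\rho$ by Theorem 2.1 and bounded by Proposition 2.1. Fix $\bar\rho\in[0,\rho_0]$, and choose $\rho_k\to\bar\rho$ in $(0,\rho_0]$ such that $z(\rho_k)$ converges to some $\bar z$. Then $H(\bar z,\bar\rho)=0$.

By Proposition 3.2, we can select $\dim\mathcal E$ scalar components of $H$ whose Jacobian with respect to $z$ is invertible at $(\bar z,\bar\rho)$. The analytic implicit function theorem [2, Chapter X] then gives an open interval $\mathcal I\ni\bar\rho$, an open set $\mathcal U\ni\bar z$ and an analytic map $\zeta:\mathcal I\to\mathcal U$ such that the common zeros of the selected components in $\mathcal U\times\mathcal I$ are exactly the points $(\zeta(\rho),\rho)$.

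On the interval $\mathcal I\cap(0,\rho_0]$ we have $H(z(\rho),\rho)=0$, and therefore

$$z(\rho)\in\mathcal U\iff z(\rho)=\zeta(\rho).$$

The left condition is open, the right one is closed, and both hold at $\rho_k$ for large $k$. Hence $z=\zeta$ on this whole interval.

Thus $z=(\tilde P,\tilde Q,\tilde X,\tilde S)$ extends analytically across every $\bar\rho\in[0,\rho_0]$. The same then holds for $X=\Lambda\tilde X\Lambda$ and $S=\Gamma\tilde S\Gamma$, and for $y$, which is an affine function of $(S,\rho^2)$. □

### 3.4. Existence and uniqueness of the paths

The following is the usual continuation argument; compare [9, 10].

*Proof of Theorem 2.1.* By (11), the solutions for $(\rho,W)\in(0,\rho_0]\times\mathcal M$ correspond to the points $v\in\mathcal V$ whose first two components $P,Q$ lie in $\mathcal T_{++}$ and which satisfy

$$G(a(\rho)+T_\rho v)=(0,0,W).$$

This system is square, since $\dim\mathcal V=3\dim S^n$. Its Jacobian at any solution is invertible, by Proposition 3.2 applied to a constant sequence. So each solution is isolated and continues, locally uniquely and continuously, to all nearby parameters.

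If parameters converge in $(0,\rho_0]\times\mathcal M$, then by Proposition 2.1 any corresponding solutions have a convergent subsequence. Its limit is again a solution: the limiting $P,Q$ have nonnegative eigenvalues, and they are invertible because $\operatorname{sym}(PQ)=\rho W\succ0$. The number of solutions is therefore finite and locally constant. Since $(0,\rho_0]\times\mathcal M$ is connected, this number is constant, and by (A2) it is positive.

For $W=I$, inequality (12) gives $PQ=\rho I$, so $S=\mu X^{-1}$. Two solutions $X_1,X_2$ then satisfy

$$0=(X_1-X_2)\bullet(X_1^{-1}-X_2^{-1})=\sum_{i=1}^n(2-\lambda_i-\lambda_i^{-1}),$$

where $\lambda_i>0$ are the eigenvalues of $X_1^{-1/2}X_2X_1^{-1/2}$. Hence all $\lambda_i=1$ and $X_1=X_2$. The number of solutions is thus always one, and continuity follows from the local continuation. □

## 4. Conclusion

Under (A1)–(A3) and for $W\in\mathcal M$, the analyticity of both paths in $\sqrt\mu$ follows from three facts: the normalized path is bounded, the projector onto the rescaled constraints has no pole, and the linearized system is injective at limit points. No lower estimates along the path are needed, because (12) already makes the limiting factors invertible.

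The proof also makes no change of basis, whereas [14] first diagonalizes $X^*$ and $S^*$. This matters for $\Phi_2$, since Cholesky factorization does not commute with orthogonal changes of basis. The argument above applies to any position of the range of $X^*$ relative to the coordinate axes.
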